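# The Duality Gap of Second-Order Dominance Constraints Induced by Mixed-Integer Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition method for dominance constrained stochastic integer programs drops nonanticipativity and then dualizes $K$ coupling inequalities, one per benchmark value. We study the loss caused by the second step, for bounded models with finitely many scenarios. Let $\Delta$ bound the range of the objective within a scenario. For $L$ equally likely scenarios, the Shapley–Folkman argument bounds the loss by $(K-1)\Delta/L$. For second-order dominance we replace $K-1$ by $12\sum_{k<K}\lambda_k/(\lambda_1+\dots+\lambda_k)$, where $\lambda$ is any optimal multiplier vector. For every positive $\lambda$, this is sharp up to the factor 12. For arbitrary probabilities, the largest being $\pi_{\max}$, and integer costs that vary by at most $U$ within a scenario, the loss is $O(\pi_{\max}\Delta(1+\log U))$ for every $K$. This order is attained. Both bounds come from a rounding procedure that keeps the dominance constraint exactly. For first-order dominance, the loss can grow linearly in $K$ already when $U=1$.

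**Key Words.** Stochastic integer programming, stochastic dominance, duality gap, discrepancy.

**AMS subject classifications.** 90C15, 90C11, 90C46, 60E15.

## 1 Introduction

Stochastic dominance constraints require a random outcome to be at least as good as a given benchmark. They entered stochastic programming with the work of Dentcheva and Ruszczyński [7]. Gollmer, Neise, and Schultz [12] carried them over to mixed-integer recourse for first order, and Gollmer, Gotzes, and Schultz [11] did so for second order.

With small outcomes preferred, a random cost $\xi$ dominates a benchmark $a$ to second order if $\mathbb Eh(\xi)\le\mathbb Eh(a)$ for all nondecreasing convex $h$. Let $a$ take the values $a_1<\dots<a_K$ with positive probabilities, and put $\bar a_k:=\mathbb E[a-a_k]_+$, so that $\bar a_K=0$. Dominance is then equivalent to the $K$ inequalities $\mathbb E[\xi-a_k]_+\le\bar a_k$, see [11, proof of Proposition 3.1]. For scenarios $z_1,\dots,z_L$ with probabilities $\pi_l>0$ we consider

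$$\min\left\{g^\top x+\sum_l\pi_l r^\top y_l:\ \begin{array}{l}\sum_l\pi_l[c^\top x+q^\top y_l-a_k]_+\le\bar a_k\quad\forall k\\ Tx+Wy_l=z_l,\ x\in X,\ y_l\in Y\quad\forall l\end{array}\right\}\tag{1}$$

with bounded mixed-integer sets $X$ and $Y$. The model of [11] has $r=0$. There, the objective counts start-ups of power units in the first stage, while operating costs are compared with the benchmark. Admitting $r\ne0$ allows later start-ups to be counted too; see [6] for related two-stage models.

The lower bound of [11] is obtained in two steps. First, each scenario receives its own copy of $x$. With the sets of *outcomes*

$$O_l:=\{(t,\gamma)=(c^\top x+q^\top y,\ g^\top x+r^\top y):\ Tx+Wy=z_l,\ x\in X,\ y\in Y\},$$

where $t$ is the cost and $\gamma$ the objective value, this yields

$$\varphi:=\min\Big\{\sum_l\pi_l\gamma_l:\ \sum_l\pi_l[t_l-a_k]_+\le\bar a_k\ \ \forall k,\quad (t_l,\gamma_l)\in O_l\ \ \forall l\Big\}.\tag{2}$$

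Second, the $K$ inequalities are dualized. For $\lambda\in\mathbb R^K_+$ put $h_\lambda(t):=\sum_k\lambda_k[t-a_k]_+$ and

$$D(\lambda):=\sum_l\pi_l\min_{(t,\gamma)\in O_l}\{\gamma+h_\lambda(t)\}-\sum_k\lambda_k\bar a_k .$$

(The formulation in [11] has a separate recourse vector for each $k$. For $r=0$ this changes neither $\varphi$ nor $D$, since a cheapest recourse action serves all $k$.) Our subject is the duality gap

$$\delta:=\varphi-\max_{\lambda\ge0}D(\lambda).$$

The loss from the first step is a separate matter. It disappears once branching has fixed $x$, whereas for $r\neq0$ the gap $\delta$ may remain.

Let $\Delta$ be the largest range of $\gamma$ on one of the sets $O_l$, and let $\pi_{\max}:=\max_l\pi_l$. The Shapley–Folkman argument [1, 3] gives

$$\delta\le(K-1)\,\pi_{\max}\Delta .\tag{3}$$

The benchmarks in [11] are produced by clustering the cost distribution of a reference solution into at most five values. Without clustering, $K$ is typically about $L$, and (3) says almost nothing. We ask whether a finer benchmark really enlarges the gap.

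The answer depends on the shape of $h_\lambda$. Put $\Lambda_k:=\lambda_1+\dots+\lambda_k$ and

$$R(\lambda):=\sum_{k<K,\ \lambda_k>0}\frac{\lambda_k}{\Lambda_k}.$$

It is known from [7] that $h_\lambda$ acts as a disutility function. The number $R(\lambda)$ is the discrete form of $\int h_\lambda''/h_\lambda'$, its accumulated Arrow–Pratt risk aversion [17]. It is at most $K-1$. It is also at most $1+\ln(\Lambda_{K-1}/\lambda_j)$ if $\lambda_j$, $j<K$, is the first positive multiplier. We prove the following for feasible problems (2).

- If the scenarios are equally likely, then $\delta\le12R(\lambda)\Delta/L$ for every optimal $\lambda$ (Proposition 3.3). For every positive $\lambda$ there are instances, with $\lambda$ optimal, whose gap is arbitrarily close to $R(\lambda)\Delta/L$ (Proposition 4.1).
- If all costs are integers that vary by at most $U\ge1$ within a scenario, then $\delta\le437(1+\log_2U)\pi_{\max}\Delta$ for arbitrary probabilities and every $K$ (Proposition 3.4). The logarithm is necessary (Corollary 4.2).
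- Under first-order dominance, the gap can be arbitrarily close to $(K-1)\Delta/L$ even for $U=1$ (Proposition 4.3).

No constraint qualification is assumed. The constants 12 and 437 have not been optimized.

Refinements of (3) count only active constraints [19], use finer measures of nonconvexity [4], or make the bound constructive [8]. In the worst case they remain linear in $K$, and they must, by Proposition 4.1. The approximate Shapley–Folkman theorem of [14] reduces the dependence on $K$, but for a perturbed problem. The method of [20] tightens the right-hand sides and needs a Slater point. The assignment roundings in [18, 5] allow load bounds to be exceeded, which we cannot do here.

Several of our tools are classical. We round one binary digit at a time as in [16], pass to vertices as in [2], and use the balanced signing of intervals known from [10, 15]. Sacrificing a few items per scale goes back to [13], and the use of discrepancy for integrality gaps with one-sided constraints appears in [9]. The new ingredients are the two one-sided signing results, Lemmas 2.3 and 2.5.

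Section 2 contains these lemmas. Section 3 presents the rounding algorithm and the upper bounds, and Section 4 gives the worst-case instances.

## 2 Structural Properties

We assume throughout:

**(A1)** (boundedness and feasibility) $X$ and $Y$ are bounded sets defined by finitely many weak linear inequalities and integer requirements, and (2) is feasible.

We also let $\Delta>0$, since otherwise $\delta=0$. The following assumption is used only where stated.

**(A2)** (integer costs) All $(t,\gamma)\in O_l$ have $t\in\mathbb Z$, and any two costs in the same $O_l$ differ by at most $U$, where $U\ge1$.

A *randomized policy* $\rho=(\rho_l)$ consists of a finitely supported probability distribution on each $O_l$. We write

$$\Gamma(\rho):=\sum_l\pi_l\,\mathbb E_{\rho_l}\gamma,\qquad F_\rho(\eta):=\sum_l\pi_l\,\mathbb E_{\rho_l}[t-\eta]_+,$$

and call $\rho$ feasible if $F_\rho(a_k)\le\bar a_k$ for all $k$. The next lemma is standard.

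**Lemma 2.1** *The function $D$ attains its maximum. There is a feasible $\rho$ with $\Gamma(\rho)=\max D$ and at most $L+K-1$ support points in total. For every optimal $\lambda$, each support point of $\rho_l$ minimizes $\gamma+h_\lambda(t)$ over $O_l$.*

**Proof:** By (A1), $O_l$ is a finite union of convex polygons, possibly degenerate. Cut them along the lines $t=a_k$, and let $O_l'$ be the finite set of vertices of the pieces. For every $\lambda$, the minimum of $\gamma+h_\lambda(t)$ over $O_l$ is attained on $O_l'$. Hence maximizing $D$ is the linear programming dual of minimizing $\Gamma$ over the feasible policies supported on the $O'_l$. Since $D\le\varphi$, both programs are solvable and have the same value.

The $K$-th inequality merely excludes the points with $t>a_K$. After their deletion, $L$ equations and $K-1$ inequalities remain, so an optimal vertex has at most $L+K-1$ positive entries. The last assertion is complementary slackness. □

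At most $K-1$ of these $\rho_l$ are not point masses. Replacing each of them by its cheapest support point proves (3). To do better, we will shift probability towards cheaper outcomes in some scenarios and towards dearer ones in others. The choice of directions is a problem about intervals.

For compact intervals $I_1,\dots,I_n$ of positive length put

$$A_i(\tau):=|I_i\cap(-\infty,\tau]|,\qquad M(\tau):=\max_iA_i(\tau).$$

These functions are continuous and nondecreasing. By *signs* we mean numbers $\varepsilon_i\in\{-1,1\}$.

**Lemma 2.2** *There are signs for which all slopes of $\sum_i\varepsilon_iA_i$ lie in $[-1,1]$. There are also signs for which they lie in $[0,2]$.*

**Proof:** List the $2n$ endpoints in nondecreasing order and regard them as distinct vertices. Join the two endpoints of each interval. Add auxiliary edges joining the first vertex with the second, the third with the fourth, and so on. Orient each of the resulting cycles, and put $\varepsilon_i=1$ if and only if $I_i$ is traversed from left to right. A point that is not an endpoint is crossed equally often in both directions, and by at most one auxiliary edge. This proves the first claim.

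For the second, add an interval containing all the others and apply the first claim. Reverse all signs if necessary so that the new interval has sign $-1$, and remove it again. □

**Lemma 2.3** *There are signs with*

$$0\le\sum_i\varepsilon_iA_i(\tau)\le12\,M(\tau)\qquad\forall\tau\in\mathbb R .$$

**Proof:** All functions involved are constant on the gaps of $\bigcup_iI_i$. Closing these gaps by translation, we may assume that the union is an interval with left endpoint $0$.

Put $\theta_{-1}=\theta_0=0$. For $j=1,2,\dots$, let group $j$ consist of the intervals that are not yet grouped and have left endpoint at most $\theta_{j-1}$. Let $\theta_j$ be the largest right endpoint in groups $1,\dots,j$. Since the union is connected, each group is nonempty until all intervals are grouped.

The members of group $j$ lie in $[\theta_{j-2},\theta_j]$. If $\theta_j>\theta_{j-1}$, one of them contains $[\theta_{j-1},\theta_j]$. Therefore

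$$\tau-\theta_{j-1}\le M(\tau)\quad\text{and}\quad\tau-\theta_{j-2}\le2M(\tau)\qquad\forall\tau\in[\theta_{j-1},\theta_j].\tag{4}$$

We sign the groups in turn. Let $G_j$ be the signed sum of the $A_i$ over group $j$, and put $S_j:=G_1+\dots+G_j$ and $S_0:=0$. Then $G_j$ vanishes up to $\theta_{j-2}$, and $S_j$ has a constant value $v_j$ from $\theta_j$ on.

For group $j$, try the first signing of Lemma 2.2, reversed if necessary so that $G_j(\theta_j)\le0$. Accept it if $S_j\ge0$ everywhere. Otherwise use the second signing, for which $G_j\ge0$. In both cases $S_j\ge0$, and the slopes of $G_j$ are at most 2.

We show by induction that $v_j\le6M(\theta_j)$. If the first signing is accepted, then $v_j\le v_{j-1}$. If it is rejected, there is $\tau\in[\theta_{j-2},\theta_j]$ with $S_{j-1}(\tau)<\tau-\theta_{j-2}$. In the case $\tau\ge\theta_{j-1}$, this and (4) give $v_{j-1}\le2M(\theta_j)$. In the case $\tau<\theta_{j-1}$, only $G_{j-1}$ contributes to the slope of $S_{j-1}$ on $[\tau,\theta_{j-1}]$, so

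$$v_{j-1}\le(\tau-\theta_{j-2})+2(\theta_{j-1}-\tau)\le2(\theta_{j-1}-\theta_{j-2})\le2M(\theta_j).$$

Thus $v_j\le2M(\theta_j)+2(\theta_j-\theta_{j-2})\le6M(\theta_j)$.

Finally, let $\tau\in[\theta_{j-1},\theta_j]$, and put $G_{j+1}:=0$ if group $j$ is the last. By (4), the full signed sum satisfies

$$v_{j-1}+G_j(\tau)+G_{j+1}(\tau)\le6M(\theta_{j-1})+2(\tau-\theta_{j-2})+2(\tau-\theta_{j-1})\le12M(\tau).$$

To the left of the union all functions vanish, and to its right they are constant. □

Unequal scenario probabilities attach weights $w_i\in(0,1]$ to the intervals, and the cycle argument then breaks down. For $u\in[-1,1]^n$ we write $S_u:=\sum_iu_iw_iA_i$ and call $u_i$ *fractional* if $|u_i|<1$.

**Lemma 2.4** *Let $\bigcup_iI_i$ be covered by $N$ compact intervals, called windows, which may overlap. Then there is $u\in[-1,1]^n$ with fewer than $8N$ fractional entries such that $|S_u|\le7|V|$ on each window $V$. Moreover, $S_u$ vanishes at the endpoints of the windows and outside their union.*

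**Proof:** Start with $u=0$. As long as there are $n'\ge8N$ fractional entries, perform the following round.

Put $\kappa:=\lfloor n'/(4N)\rfloor-1\ge1$. Choose as knots the $\kappa+1$ points dividing each window into $\kappa$ equal parts. Add every eighth term of the sorted list of the $2n'$ endpoints of the fractional intervals. There are at most $N(\kappa+1)+n'/4\le n'/2$ knots. Keeping the nonfractional entries and the values of $S_u$ at the knots fixed defines a polytope in $[-1,1]^n$. Move to one of its vertices. At most $n'/2$ fractional entries remain.

Consider consecutive knots in a window $V$. They are at most $|V|/\kappa$ apart, and at most seven terms of the list lie strictly between them. The change of $S_u$ vanishes at both knots, and its slope has total variation at most 14 in between. A function vanishing at both ends of an interval is bounded by a quarter of the length times this variation. So the change is at most $7|V|/(2\kappa)$ on $V$.

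Counted backwards from the last round, the numbers $\kappa+1$ are at least $2,4,8,\dots$. The sum of $1/\kappa$ over all rounds is therefore at most 2, which gives $|S_u|\le7|V|$. The endpoints of the windows are knots in every round, and $S_u$ is constant on each gap of the union of the windows. □

**Lemma 2.5** *Let the intervals have integer endpoints and lengths at most $U$, and let $d_i\in[-1,1]$. Then there are signs with*

$$S_\varepsilon\ge0\ \text{ on }\mathbb R\qquad\text{and}\qquad\sum_i\varepsilon_iw_id_i\le437(1+\log_2U).$$

**Proof:** Put $J:=\lfloor\log_2U\rfloor$. We first set aside a buffer $\mathcal B$. For each $j=0,\dots,J$, list the intervals of length at least $2^j$ by increasing left endpoint. Put into $\mathcal B$ the shortest initial part of the list with weight at least 420, or the whole list if its weight is smaller. The weight of $\mathcal B$ is at most $421(J+1)$.

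If $\mathcal B$ contains all intervals, we give them the sign $+1$ and are done. Otherwise, for the rest of this proof, $M$ and $S_u$ refer to the intervals outside $\mathcal B$. We claim that

$$\sum_{i\in\mathcal B}w_iA_i(\tau)\ge210\,M(\tau)\qquad\forall\tau\in\mathbb Z .\tag{5}$$

Indeed, if $M(\tau)>0$, choose $j\ge0$ with $2^j\le M(\tau)<2^{j+1}$. Some interval outside $\mathcal B$ has length at least $2^j$ and starts no later than $\tau-2^j$. The part of the $j$-th list placed in $\mathcal B$ then has weight at least 420, and its members start no later than this interval. Each of them has $A_i(\tau)\ge2^j$, which proves (5).

Next we construct $u$ on the intervals outside $\mathcal B$, with fewer than $16(J+1)$ fractional entries and

$$|S_u(\tau)|\le210\,M(\tau)\qquad\forall\tau\in\mathbb Z.\tag{6}$$

For each $j\ge0$ such that some of these intervals has length at least $2^j$, let $\sigma_j$ be the smallest left endpoint of such an interval, and put $b_j:=\sigma_j+2^j$. The $\sigma_j$ are nondecreasing, and $M\ge2^j$ on $[b_j,\infty)$. An interval has *type $j$* if its length lies in $[2^j,2^{j+1})$. It is *early* if its left endpoint is smaller than $b_j$, and *late* otherwise.

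*Early intervals.* We use the at most $2(J+1)$ windows

$$V_j:=[b_j,\,b_j+2^{j+1}],\qquad V_0':=[\sigma_0,b_0],\qquad V_j':=[\max\{\sigma_j,b_{j-1}\},\,b_j]\quad(j\ge1).$$

By induction, $[\sigma_j,b_j]\subseteq V'_0\cup\dots\cup V'_j$. An early interval of type $j$ lies in $[\sigma_j,b_j]\cup V_j$, so the windows cover all early intervals. The window $V'_0$ has no integer in its interior. Every other window $V$ satisfies $|V|\le2M(\tau)$ for all $\tau\in V$. Lemma 2.4, applied to all early intervals together, leaves fewer than $16(J+1)$ fractional entries. Their contribution to $S_u(\tau)$ is at most $14M(\tau)$ in absolute value for $\tau\in\mathbb Z$.

*Late intervals.* Fix $j$. For $s\in\mathbb Z$, group the late intervals of type $j$ with left endpoint in $[s2^{j+1},(s+1)2^{j+1})$. They lie in the window $[s2^{j+1},(s+2)2^{j+1}]$. Apply Lemma 2.4 with $N=1$, and round the at most seven fractional entries to a nearest sign. Rounding changes the signed sum by at most $14\cdot2^j$. So the signed sum of the group is bounded in absolute value by $42\cdot2^j$ on the window. To the right of the window it is a constant of absolute value at most $14\cdot2^j$.

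Go through the groups in increasing order of $s$. Reverse the signs of a group whenever its constant has the same sign as the sum of the preceding constants. All partial sums of the constants then stay within $\pm14\cdot2^j$. Every $\tau$ is interior to at most two of these windows. Hence the late intervals of type $j$ contribute at most $(14+2\cdot42)2^j=98\cdot2^j$ in absolute value. They contribute nothing unless $\tau>b_j$, and then $2^j\le M(\tau)$. Summing over $j$ gives at most $196M(\tau)$, and (6) follows.

By (5), (6), and linearity between consecutive integers,

$$\sum_{i\in\mathcal B}w_iA_i\pm S_u\ge0\quad\text{on }\mathbb R .$$

Replacing $u$ by $-u$ if necessary, we may assume that $\sum u_iw_id_i\le0$, where the sum runs over the nonfractional entries. Put $\varepsilon_i:=u_i$ for these entries, and $\varepsilon_i:=1$ for the fractional entries and on $\mathcal B$. Since $\varepsilon_i\ge u_i$ outside $\mathcal B$, the signed sum over all intervals is nonnegative. Moreover, $\sum_i\varepsilon_iw_id_i\le421(J+1)+16(J+1)$. □

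## 3 Algorithm

Fix $\rho$ as in Lemma 2.1 and any optimal $\lambda$. On the support of $\rho_l$ the quantity $\gamma+h_\lambda(t)$ is constant. In particular, distinct support points have distinct costs.

To a pair $i$ of support points $(t_i^-,\gamma_i^-)$ and $(t_i^+,\gamma_i^+)$ from one scenario $l(i)$, with $t_i^-<t_i^+$, we assign the interval $I_i:=[-t_i^+,-t_i^-]$. Then

$$A_i(-\eta)=[t_i^+-\eta]_+-[t_i^--\eta]_+,\qquad d_i:=\gamma_i^--\gamma_i^+=\sum_k\lambda_kA_i(-a_k)\in[0,\Delta].\tag{7}$$

The following algorithm depends on a precision parameter $b\in\mathbb N$.

**Algorithm 3.1**

STEP 1 (TRUNCATION): In each scenario, round the probabilities of all support points but the cheapest down to multiples of $2^{-b}$. Give the remainder to the cheapest point. Put $j:=b$.

STEP 2 (PAIRING): In each scenario, split into pairs the points whose probability is an odd multiple of $2^{-j}$.

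STEP 3 (SIGNING): Choose signs for the pairs such that $\sum_i\varepsilon_i\pi_{l(i)}A_i\ge0$ on $\mathbb R$.

STEP 4 (SHIFTING): In each pair, move probability $2^{-j}$ to the cheaper point if $\varepsilon_i=1$, and to the dearer point if $\varepsilon_i=-1$.

STEP 5 (TERMINATION): Put $j:=j-1$. If $j\ge1$, go to Step 2. Otherwise return the resulting point masses.

**Lemma 3.2** *Let $E\ge0$, and suppose that in each pass the signs also satisfy $\sum_i\varepsilon_i\pi_{l(i)}d_i\le E$. Then Algorithm 3.1 returns a feasible point of (2) with objective value at most*

$$\max D+E+(K-1)2^{-b}\pi_{\max}\Delta .$$

*If such signs can be chosen for every $b$, then $\delta\le E$.*

**Proof:** Step 1 does not increase $F_\rho$. It rounds at most $K-1$ probabilities, so it increases $\Gamma$ by at most $(K-1)2^{-b}\pi_{\max}\Delta$.

At the start of pass $j\ge1$, all probabilities are multiples of $2^{-j}$. Those of one scenario sum to one, so an even number of them are odd multiples, and Step 2 is possible. After Step 4, all are nonnegative multiples of $2^{-(j-1)}$, and the supports have not grown.

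By (7), pass $j$ lowers $F_\rho(\eta)$ by $2^{-j}\sum_i\varepsilon_i\pi_{l(i)}A_i(-\eta)\ge0$. It changes $\Gamma$ by $2^{-j}\sum_i\varepsilon_i\pi_{l(i)}d_i\le2^{-j}E$. Summing over $j$ proves the first assertion, and $b\to\infty$ gives the second. □

**Proposition 3.3** *Assume (A1), and let $\pi^*$ be the sum of the distinct values among $\pi_1,\dots,\pi_L$. Then, for every optimal $\lambda$,*

$$\delta\le12\,R(\lambda)\,\pi^*\Delta .$$

*In particular, $\delta\le12R(\lambda)\Delta/L$ for equally likely scenarios.*

**Proof:** In Step 3, partition the pairs according to the value of $\pi_{l(i)}$, and sign each class by Lemma 2.3. Since $A_i$ is nondecreasing, (7) yields

$$\Lambda_kA_i(-a_k)\le\sum_{k'\le k}\lambda_{k'}A_i(-a_{k'})\le\Delta .$$

Hence $M(-a_k)\le\Delta/\Lambda_k$ whenever $\lambda_k>0$. Also $M(-a_K)=0$, because $\bar a_K=0$ forces all supported costs to be at most $a_K$. Within one class we obtain

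$$\sum_i\varepsilon_id_i=\sum_k\lambda_k\sum_i\varepsilon_iA_i(-a_k)\le12\sum_k\lambda_kM(-a_k)\le12R(\lambda)\Delta .\tag{8}$$

Multiply by the probability belonging to the class, sum over the classes, and apply Lemma 3.2. □

**Proposition 3.4** *Assume (A1) and (A2). Then, for arbitrary scenario probabilities and every $K$,*

$$\delta\le437\,(1+\log_2U)\,\pi_{\max}\Delta .$$

**Proof:** The intervals in Step 3 have integer endpoints and lengths at most $U$. Apply Lemma 2.5 with the weights $\pi_{l(i)}/\pi_{\max}$ and the numbers $d_i/\Delta$, and then Lemma 3.2. □

We do not know whether $\pi^*$ can be replaced by a constant multiple of $\pi_{\max}$ in Proposition 3.3.

**Remark 3.5** (About equally likely scenarios with integer costs.) If all $\pi_l=1/L$ and (A2) holds, then

$$\delta\le12(1+\ln U)\Delta/L .$$

To see this, replace $h_\lambda$ by its linear interpolant at the integers. This leaves the $d_i$ unchanged. The interpolant has the form $\sum_{s\in\mathbb Z}\tilde\lambda_s[t-s]_+$ with finitely many nonzero $\tilde\lambda_s\ge0$, whose partial sums we denote by $\tilde\Lambda_s$. As before, $\tilde\Lambda_sM(-s)\le\Delta$. Now $M(-s)$ is an integer in $[0,U]$, so it vanishes if $\tilde\Lambda_s>\Delta$. In (8) we may therefore use

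$$\sum_s\tilde\lambda_sM(-s)\le\int_0^\Delta\min\{U,\Delta/v\}\,dv=\Delta(1+\ln U).$$

**Remark 3.6** (About the computational effort.) The proofs of Lemmas 2.2–2.5 use only sorting, tracing of cycles, comparison of piecewise linear functions, and vertex computations in explicitly given polytopes. Given $\rho$ with rational data, Algorithm 3.1 thus runs in time polynomial in $b$ and the size of these data. No further mixed-integer program is solved. Every returned outcome is optimal in its Lagrangean subproblem.

**Remark 3.7** (About branching on the first stage only.) Let $X$ be finite and $r$ arbitrary. Apply the branch-and-bound scheme of [11] to (1), discarding a node if its problem (2) is infeasible or its Lagrangean bound is not below the incumbent value. At a surviving node with a single $x$, problem (2) coincides with (1) for that $x$. Call Algorithm 3.1 there and close the node.

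An optimal $x$ ends up either in a node discarded by its bound, in which case the incumbent is optimal, or in a node where rounding was applied. Under (A2), the final incumbent is therefore optimal for (1) up to the bound of Proposition 3.4 plus the truncation term. No branching across the recourse decisions of different scenarios is needed, however large $K$ is.

## 4 Worst-Case Instances

All our instances use one small model. A binary variable $x$ indicates a start-up, the objective is $x$, and the cost is a scalar $y$ subject to

$$z'\le y\le z'',\qquad y+\ell_1x\ge z''.$$

Here $(z',z'')$ is random with $0\le z''-z'\le\ell_1$. Adding slack variables gives the form (1) with $r=0$. The outcomes are $(z'',0)$ and the points $(t,1)$ with $z'\le t\le z''$, so $\Delta=1$. For integer data we may require $y$ to be an integer.

Let $K\ge2$ and $L\ge K-1$. Given $\ell_1\ge\dots\ge\ell_{K-1}>0$, put $a_1:=0$ and $a_{k+1}:=a_k+\ell_k$. The scenarios are equally likely. Scenario $k<K$ has $(z',z'')=(a_k,a_{k+1})$, and any further scenarios have $z'=z''=0$.

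Given $\xi_k\in(0,1)$, let $\rho$ choose $(a_{k+1},0)$ with probability $\xi_k$ and $(a_k,1)$ otherwise in scenario $k<K$. In the further scenarios it chooses $(0,0)$. The benchmark is the cost distribution of $\rho$, whose values are exactly $a_1,\dots,a_K$. Thus $\rho$ satisfies all dominance inequalities with equality, and

$$\Gamma(\rho)=\frac1L\Big(K-1-\sum_{k<K}\xi_k\Big).\tag{9}$$

**Proposition 4.1** *Let $K\ge2$, $L\ge K-1$, $0<\epsilon<1$, and let $\lambda\in\mathbb R_+^K$ have $\lambda_1,\dots,\lambda_{K-1}>0$. There is an instance with $L$ equally likely scenarios and $\Delta=1$ for which $\lambda$ is optimal and*

$$\delta=(1-\epsilon)R(\lambda)/L .$$

**Proof:** Take $\ell_k:=1/\Lambda_k$ for $k<K$, put $\ell_K:=0$, and let $\xi_k:=(1-\epsilon)(1-\ell_{k+1}/\ell_k)$.

Since $h_\lambda(a_{k+1})-h_\lambda(a_k)=\Lambda_k\ell_k=1$, every support point of $\rho$ is optimal in its Lagrangean subproblem. All constraints are tight, so $D(\lambda)=\Gamma(\rho)$. As $\rho$ is feasible, weak duality gives $D\le\Gamma(\rho)$. Hence $\lambda$ is optimal.

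If every scenario takes its cheapest outcome, the slack of the $k$-th inequality, $k<K$, is

$$\frac1L\sum_{j=k}^{K-1}\xi_j\ell_j=\frac{(1-\epsilon)\ell_k}{L}.$$

Choosing $x=0$ in scenario $k$ would consume $\ell_k/L$, and no other scenario can be made cheaper. So $x=1$ is forced in the first $K-1$ scenarios, and $\varphi=(K-1)/L$. By (9),

$$L\delta=(1-\epsilon)\sum_{k<K}\Big(1-\frac{\ell_{k+1}}{\ell_k}\Big).\tag{10}$$

The term with $k=K-1$ equals $1=\lambda_1/\Lambda_1$. Each term with $k<K-1$ equals $\lambda_{k+1}/\Lambda_{k+1}$. The sum is therefore $R(\lambda)$. □

Table 1 evaluates the formulas for equal multipliers, where $R(\lambda)$ is a harmonic number. All $K$ constraints are active in these instances, so counting active constraints does not improve (3).

| $K$ | Bound (3) | Proposition 3.3 | Gap in Proposition 4.1 as $\epsilon\to0$ |
|---|---|---|---|
| 11 | 10 | 35.1 | 2.93 |
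| 101 | 100 | 62.2 | 5.19 |
| 1001 | 1000 | 89.8 | 7.49 |

Table 1: Bounds and gaps for equal multipliers, in units of $\Delta/L$

**Corollary 4.2** *Let $K\ge2$, $L\ge K-1$, and $U\ge1$. Among the instances satisfying (A1) and (A2), with $L$ equally likely scenarios and at most $K$ benchmark values, the supremum of $L\delta/\Delta$ lies between*

$$\tfrac12\min\{K,\ 2+\lfloor\log_2U\rfloor\}\qquad\text{and}\qquad\min\{K-1,\ 12(1+\ln U)\}.$$

**Proof:** The upper bound combines (3) and Remark 3.5. For the lower bound, put $K':=\min\{K,2+\lfloor\log_2U\rfloor\}$. Use the instance of Proposition 4.1 with $K'$ benchmark values, integer $y$, and $\ell_k=2^{K'-1-k}\le U$ for $k<K'$. The sum in (10) equals $K'/2$. Let $\epsilon\to0$. □

Finally, we consider the first-order model of [12]. Its coupling inequalities are

$$\sum_l\pi_l\mathbf 1\{t_l>a_k\}\le\mathbb P[a>a_k],\qquad k=1,\dots,K.$$

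We use them in place of those in (2) and dualize them in the same way.

**Proposition 4.3** *Let $K\ge2$, $L\ge K-1$, and $0<\epsilon<1$. There is a first-order instance with $L$ equally likely scenarios, $\Delta=1$, and integer costs with $U=1$, whose duality gap is at least $(1-\epsilon)(K-1)/L$.*

**Proof:** Take $\ell_k=1$, $\xi_k=1-\epsilon$, and integer $y$. With the cheapest outcomes, the $k$-th inequality has slack $(1-\epsilon)/L$ for $k<K$. Choosing $x=0$ in scenario $k$ would consume $1/L$. The optimal value is therefore $(K-1)/L$.

The policy $\rho$ has the benchmark as its cost distribution, so it satisfies the first-order inequalities. By weak duality and (9), the Lagrangean bound is at most $\epsilon(K-1)/L$. □

For $L=K-1$, this first-order gap is almost the whole range of the objective. On the same data, the second-order gap is at most $12/L$ by Remark 3.5.
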